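\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[font=footnotesize]{caption}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=teal]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox{tbox}{colback=blue!5!white,colframe=white,boxrule=0pt,left=0mm,right=0mm,boxsep=3pt}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathrm{T}_\kappa}
\newcommand{\db}{\mathrm{d_B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\bd}{bd}
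\DeclareMathOperator{\sr}{sr}

\begin{document}

\title{No Free Lift: Trace Preservation Can Cost\\ Stretched-Exponential Bond Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
Afham, Sen and Tomamichel lift state tomography to process tomography by a regularization that restores trace preservation, loses a constant factor in infidelity, and keeps the Choi rank of the estimate.
We show that no regularization can do the same for the bond dimension.
For an explicit Ising chain of $n$ qubits, with couplings $r^{-\alpha}$ at distances $r=1,2,4,\dots$ and $1/2<\alpha<1$, the Choi state of a constant-time evolution is approximated to infidelity $\eps$ by a matrix product state of bond dimension $\mathrm{poly}(n/\eps)$, and so can be learned in polynomial time.
Yet the least bond dimension of a \emph{channel}, of any Choi rank, that reaches fidelity $1/2$ is $\exp(\Theta(n^{(1-\alpha)/2\alpha}))$.
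We also determine the worst-case cost in terms of the \emph{gain} of the estimate, the largest factor by which it multiplies the trace of an input.
Given a bound $\kappa$ on the gain, a closed-form regularization takes bond dimension $D\ge2$ to $D^{O(\sqrt\kappa)}$ and loses a factor $16$ in infidelity.
Every regularization with constant loss needs $D^{\Omega(\sqrt\kappa)}$ in the worst case, provided $\kappa\ge2$ and $D$ exceeds a large constant times $\kappa^2$.
\end{abstract}

\section{Introduction}

Quantum process tomography (QPT) can be carried out by running quantum state tomography (QST) on the Choi state of the unknown channel.
The Choi states of channels from $\A$ to $\B$ form the set
\begin{equation}\label{eq:C}
 \Ch:=\{\rho\ge0 \text{ on } \A\otimes\B \;:\; \Tr_\B\rho=I_\A/d\},\qquad d:=\dim\A .
\end{equation}
A QST algorithm does not enforce the condition on the marginal, which expresses that the map is trace preserving (TP).
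Its output $\sigma$ must therefore be moved into $\Ch$ by a \emph{TP regularization}.
Afham, Sen and Tomamichel~\cite{AST}, building on~\cite{AT}, showed how well this can be done.
If $\sigma_\A:=\Tr_\B\sigma$ is invertible, conjugating $\sigma$ by $(d\sigma_\A)^{-1/2}\otimes I_\B$ gives the point of $\Ch$ closest to $\sigma$ in fidelity.
This step multiplies the infidelity with the true channel by at most $4$ and leaves the rank unchanged.
Both the accuracy of a QST algorithm and the low rank of its output thus pass to QPT.

\paragraph{From Choi rank to bond dimension.}
On $n$ qubits a single Kraus operator has $4^n$ entries, so low rank alone does not make tomography scalable.
Low bond dimension does: a state close to a matrix product state (MPS) can be learned in time polynomial in $n$~\cite{Cramer,Bakshi,CC}.
These algorithms have guarantees in fidelity, which is the hypothesis of the lifting theorem of~\cite{AST}.
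It is natural to ask for a version of that theorem which preserves the bond dimension, perhaps with another regularization and with polynomial overhead.
It would turn each of these algorithms into one that returns an exact channel as a matrix product operator (MPO) of polynomial size.

\paragraph{An obstruction and its size.}
No such theorem exists, even if the regularization has unlimited time and is told the true channel.
Our main result (Theorem~\ref{thm:main}) concerns the constant-time evolution of a fixed Ising Hamiltonian with decay exponent $\alpha\in(1/2,1)$.
Its Choi state has accurate MPS approximations of polynomial size.
Every channel of polynomial bond dimension, however, has stretched-exponentially small fidelity with it.
We determine the logarithm of the bond dimension that a channel needs, up to a constant factor, for all infidelities between $1/n$ and $1/2$.

The cost of regularizing a general estimate $\sigma$ is controlled by its \emph{gain}
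\begin{equation}\label{eq:gain}
 \kappa(\sigma):=\|d\,\sigma_\A\|_\infty .
\end{equation}
This is the largest trace that the corresponding map assigns to an input state.
Replacing the inverse square root by a polynomial of degree $O(\sqrt\kappa)$ gives a regularization that raises the bond dimension to a power $O(\sqrt\kappa)$ (Theorem~\ref{thm:reg}).
This order is optimal (Theorem~\ref{thm:opt}).
Table~\ref{tab:summary} collects the bounds and their ranges of validity.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Estimate & Necessary for a channel & Sufficient for a channel\\
\hline
Ising chain, $D=\mathrm{poly}(n)$ & $\exp(\Omega(n^{(1-\alpha)/2\alpha}))$ & $\exp(O(n^{(1-\alpha)/2\alpha}))$\\
Gain at most $\kappa$, where $2\le\kappa\le\sqrt{\eps D}/4$ & $D^{\Omega(\sqrt\kappa)}$ & $D^{O(\sqrt\kappa)}$\\
Any gain, two sites & $\exp(\Omega(\sqrt D))$ & $\exp(O(\sqrt D\log D))$\\
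\hline
\end{tabular}
\caption{Bond dimension of a channel of infidelity $O(\eps)$, given an MPS estimate of bond dimension $D$ and infidelity $\eps$, for a sufficiently small constant $\eps$.
The last two rows are worst cases over estimates. In the last row each site has equal input and output dimensions.}
\label{tab:summary}
\end{table}

\paragraph{Related works.}
Torlai et al.~\cite{Torlai} fit a locally purified MPO to process data and encourage trace preservation by a penalty term.
The MPO results of~\cite{CC} impose no channel constraint on the output.
Theorem~\ref{thm:main} shows that some relaxation of this kind is needed to handle every channel whose Choi state is close to an MPS of polynomial size.
Exact matrix product channels are studied in~\cite{SCTS}.

The closest separation we know is that of De las Cuevas et al.~\cite{DSPC}: an exact local purification of an MPO can require a much larger bond dimension than the MPO itself.
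That result is about a format which makes positivity manifest.
Ours is about the TP constraint, allows general MPOs, and tolerates constant error.
Low-rank approximations of dynamics that need not be unitary are studied in~\cite{Dowling,MKVK}, and Dowling~\cite{Dowling} exhibits a gap between the Frobenius and spectral errors of a truncation.
A lower bound in spectral norm would not give our result, because a channel of high Choi fidelity may act incorrectly on some inputs.
Both sides of our separation use the same average-case figure of merit.

\paragraph{Novelty relative to the polynomial method.}
Our lower bound descends from the principle that a bounded polynomial of low degree cannot detect a small bias.
It underlies the query bounds for approximate counting~\cite{NW} and the rank-based communication bounds of~\cite{Razborov,Sherstov,SZ}.
The use of inner-product blocks follows~\cite{SZ}, and correlated inputs are used to test protocols in~\cite{GSTW}.
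We add an inequality for the Choi fidelity (Proposition~\ref{prop:ceiling}) that has sharp constants for Ising couplings and is multiplicative over the cuts of a chain.
Multiplicativity is essential: in our example the long bonds across any one cut affect the fidelity by only $o(1)$.
The polynomial of Theorem~\ref{thm:reg} is that of exact amplitude amplification~\cite{BHMT}, applied to singular values as in~\cite{BCCKS,GSLW}.
Our contribution there is the stability bound and the matching lower bound.
Couplings at power-of-two distances appear in~\cite{Bentsen}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:results} states the separation and the inequality behind it, and then treats the polynomial regularization and its optimality.
Appendix~\ref{app:main} proves the inequality and the separation.
Appendix~\ref{app:rest} contains the other deferred proofs.

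\section{Notation and preliminaries}\label{sec:prelim}

A chain has sites $[n]=\{1,\dots,n\}$, with finite-dimensional input $\A=\bigotimes_a\A_a$ and output $\B=\bigotimes_a\B_a$.
We write $\tau=\Tr/d$ for the normalized trace on $\A$ and $\|\cdot\|_\infty$ for the spectral norm.
For an operator $K:\A\to\B$ put
\[
 \|K\|_\tau:=\tau(K^\dagger K)^{1/2},\qquad
 |K\rangle\!\rangle:=d^{-1/2}\sum_u|u\rangle\otimes K|u\rangle,\qquad
 \rho_K:=|K\rangle\!\rangle\langle\!\langle K| .
\]
The vector $|K\rangle\!\rangle$ has length $\|K\|_\tau$, and $\kappa(\rho_K)=\|K\|_\infty^2$.
Every $\rho\in\Ch$ has $\kappa(\rho)=1$.
Expectations $\E$ are over uniformly distributed arguments, and $\log$ is to base $2$.

For positive semidefinite $P,Q$, the fidelity is $\F(P,Q)=\|P^{1/2}Q^{1/2}\|_1$, and the Bures metric is given by $\db(P,Q)^2=\Tr P+\Tr Q-2\F(P,Q)$.
The infidelity of two states is $1-\F=\db^2/2$.
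We use three standard facts: $\F$ is monotone in the semidefinite order, $\db$ does not increase under partial traces, and $\db(\rho_K,\rho_L)\le\|K-L\|_\tau$.

For $S\subseteq[n]$, the \emph{operator Schmidt rank} $\sr_S(X)$ is the least number of terms in a decomposition $X=\sum_jX_j\otimes X'_j$, with $X_j$ on the sites in $S$ and $X_j'$ on the others.
The input and output of a site stay on the same side.
This rank is subadditive and submultiplicative, and $\Tr_\B$ does not increase it.
The \emph{bond dimension}
\[
 \bd(X):=\max_{a<n}\sr_{[a]}(X)
\]
is the least bond dimension of an MPO equal to $X$.
We call $\bd(K)$ the \emph{MPS bond dimension} of $\rho_K$, and note that $\bd(\rho_K)=\bd(K)^2$.

\section{Lifting tensor-network estimates}\label{sec:results}

Fix $\alpha\in(1/2,1)$ and $\theta\in(0,\pi/4]$. On a chain of $n$ qubits, let
\begin{equation}\label{eq:H}
 U:=e^{i\theta H},\qquad H:=\sum_{r=1,2,4,\dots}\ r^{-\alpha}\sum_{a=1}^{n-r}Z_aZ_{a+r}.
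\end{equation}
The couplings depend only on the distance, and their sum at any site is bounded independently of $n$.
Let $\chi(\eps)$ be the least value of $\bd(\rho)$ over all $\rho\in\Ch$ with $\F(\rho_U,\rho)\ge1-\eps$.

\begin{tbox}
\begin{theorem}[The price of trace preservation]\label{thm:main}
There are $c,C,n_0>0$, depending only on $\alpha$ and $\theta$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item \emph{States.} For every $\eps\in(0,1/2]$, some pure state $\sigma$ of MPS bond dimension at most $(n/\eps)^C$ has $\F(\rho_U,\sigma)\ge1-\eps$.
\item \emph{Channels.} For every $\eps\in[1/n,1/2]$,
\begin{equation}
 c\,L^{1-\alpha}\le\ln\chi(\eps)\le C\,L^{1-\alpha},\qquad L:=\min\bigl\{n,\,(n/\eps)^{1/2\alpha}\bigr\}.
\end{equation}
\item \emph{Strong converse.} Let $0<\beta<(1-\alpha)/2\alpha$. Every state $\sigma$ with $\bd(\sigma)\le\exp(n^\beta)$ satisfies
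\begin{equation}
 \F(\rho_U,\sigma)\le\sqrt{\kappa(\sigma)}\,\exp\bigl(-c\,n^{1-2\alpha\beta/(1-\alpha)}\bigr).
\end{equation}
\end{enumerate}
\end{theorem}
\end{tbox}

The proof is in Appendix~\ref{app:proof}.
The exponent $(1-\alpha)/2\alpha$ approaches $1/2$ as $\alpha\to1/2$.

\paragraph{Consequences for tomography.}
By~\cite[Theorem~1.5]{Bakshi}, the following can be done with $\mathrm{poly}(n,D,1/\eps)$ copies and time, for any unknown state on $n$ sites of constant dimension.
With probability $0.99$, one outputs an MPS of bond dimension $\mathrm{poly}(n,D,1/\eps)$ whose squared fidelity is within $\eps$ of the best attainable at bond dimension $D$.
By part~(1), this algorithm learns $\rho_U$ to infidelity $1/n$ in polynomial time.
By part~(2), no post-processing turns its output into a channel of polynomial bond dimension and fidelity $1/2$.

Part~(3) rules out approximate trace preservation as well, if the approximation is to hold on every input.
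An estimate of polynomial bond dimension and fidelity $1/2$ must multiply the trace of some input by $\exp(n^{1-o(1)})$.

\paragraph{On the choice of representation.}
A locally purified MPO of bond dimension $D$ has $\bd\le D^2$, and a Pauli process matrix with $s$ nonzero entries has $\bd\le s$.
The lower bounds therefore cover both formats.
At infidelity $1/n$ it does not help to reorder the qubits, or to place them at the leaves of a binary tree, since each such network has a bond that splits them in a ratio between $1:2$ and $2:1$.

\begin{tbox}
\begin{cor}[Every balanced cut]\label{cor:tree}
There is $c=c(\alpha,\theta)>0$ with the following property.
Let $n$ be a sufficiently large power of two, and let $\rho\in\Ch$ satisfy $\F(\rho_U,\rho)\ge1-1/n$.
Then $\ln\sr_S(\rho)\ge c\,n^{1-\alpha}/\log^2n$ whenever $n/3\le|S|\le2n/3$.
\end{cor}
\end{tbox}
\noindent The proof is in Appendix~\ref{app:tree}.

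\begin{remark}[Scope]
The unitary $U$ has a short circuit, so these are bounds on tensor-network descriptions and not on all descriptions.
They are asymptotic, and they leave the sample complexities of~\cite{AST} intact.
They also do not apply under the promise that the true channel has small bond dimension exactly.
A good output then exists, and the remaining question is how to find it.
\end{remark}

\subsection{A ceiling on the fidelity}\label{sec:ceiling}

All our lower bounds come from one inequality.
Let the input and output of every site have a basis indexed by a finite set $\Omega_0$.
A \emph{coupling of width $w\ge1$} is a symmetric matrix $g\in\{\pm1\}^{\Omega_0\times\Omega_0}$ with zero row sums and $\|g\|_\infty\le|\Omega_0|/\sqrt w$.
Put $\Lambda:=\max\{1,\frac12\ln w\}$.
The Ising coupling $g(x,y)=xy$ on $\{\pm1\}$ has $w=\Lambda=1$.
A graph on the sites, with real angles $h_{ab}$ on its edges, defines the unitary
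\begin{equation}\label{eq:V}
 V=\sum_{u\in\Omega_0^n}e^{i\phi(u)}|u\rangle\langle u|,\qquad \phi(u)=\sum_{\text{edges }ab}h_{ab}\,g(u_a,u_b).
\end{equation}

\begin{tbox}
\begin{prop}[Fidelity ceiling]\label{prop:ceiling}
Let $V$ be as in~\eqref{eq:V}, and let $X_1,Y_1,\dots,X_m,Y_m$ be disjoint sets of $\ell$ sites each.
Assume that the only edges joining two different sets in this list are, for each $j$, a perfect matching between $X_j$ and $Y_j$, and that all these edges have the same angle $h\in(0,\pi/4]$.
For each $j$, let $S_j$ contain $X_1,Y_1,\dots,X_j$ and be disjoint from $Y_j,\dots,X_m,Y_m$.
If $\sigma$ is a state with $\sr_{S_j}(\sigma)\le\chi$ for all $j$, then
\begin{equation}\label{eq:ceiling}
 \F(\rho_V,\sigma)\le\sqrt{\kappa(\sigma)}\,\Bigl((\cos h)^\ell\,\chi^{h/(\pi\Lambda)}\Bigr)^m .
\end{equation}
In particular,
\begin{equation}\label{eq:usable}
 \ln\chi\le\tfrac\pi4\Lambda\ell h\quad\Longrightarrow\quad\F(\rho_V,\sigma)\le\sqrt{\kappa(\sigma)}\;e^{-m\ell h^2/4}.
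\end{equation}
\end{prop}
\end{tbox}

The proof is in Appendix~\ref{app:ceiling}.
The important feature of~\eqref{eq:ceiling} is the factor $h$ in the exponent of $\chi$.
A group of $\ell$ weak Ising gates has infidelity at most $\ell h^2/2$ with the identity, which can be tiny.
A channel nevertheless needs $\ln\chi$ of order $\ell h$, which can be large, to remove most of this infidelity.

For Ising couplings on a graph consisting of the matchings alone, \eqref{eq:ceiling} is attained in two cases.
The identity channel attains it for every $h$, with $\chi=1$.
At $h=\pi/4$ it is attained, with $\chi=4^k$, by applying $k$ of the $\ell$ gates in each matching.

\subsection{Polynomial regularization}\label{sec:reg}

We next construct a regularization whose effect on the bond dimension depends only on the gain.
Given $\kappa\ge1$, let $k$ be the least odd integer with $k\ge\pi\sqrt\kappa$, and set
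\[
 p(s):=\sin\Bigl(k\arcsin\bigl(s\sin\tfrac{\pi}{2k}\bigr)\Bigr).
\]
This is an odd polynomial of degree $k$, so $p(s)=s\,q(s^2)$ for a real polynomial $q$ of degree $(k-1)/2$.
Fix a product unit vector $|0\rangle\in\B$. With $R:=d\sigma_\A$, define
\begin{equation}\label{eq:T}
 \T(\sigma):=\bigl(q(R)\otimes I_\B\bigr)\,\sigma\,\bigl(q(R)\otimes I_\B\bigr)+\frac1d\bigl(I_\A-R\,q(R)^2\bigr)\otimes|0\rangle\langle0| .
\end{equation}

\begin{tbox}
\begin{theorem}[Polynomial regularization]\label{thm:reg}
Let $\kappa\ge1$, and let $\sigma\ge0$ satisfy $\kappa(\sigma)\le\kappa$. It need not have unit trace or an invertible marginal.
\begin{enumerate}
\item \emph{Validity.} $\T(\sigma)\in\Ch$.
\item \emph{Stability.} $\db(\rho,\T(\sigma))\le4\,\db(\rho,\sigma)$ for all $\rho\in\Ch$. For a state $\sigma$, the infidelity thus grows by a factor of at most $16$.
\item \emph{Bond dimension.} $\sr_S(\T(\sigma))\le2(\sr_S(\sigma)+1)^k$ for every $S$, where $k\le\pi\sqrt\kappa+2$.
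\end{enumerate}
\end{theorem}
\end{tbox}

\begin{proof}
(1) The eigenvalues of $\sqrt R$ lie in $[0,\sqrt\kappa]$.
On this interval $s\sin\frac\pi{2k}\le\frac12$, so $|p|\le1$.
Hence $Rq(R)^2=p(\sqrt R)^2\le I$, and both terms of~\eqref{eq:T} are positive semidefinite.
Their marginals add up to $I/d$.

(2) The function $\psi(s)=k\arcsin(s\sin\frac\pi{2k})$ has $\psi(1)=\pi/2$, and $|\psi'|\le\pi/\sqrt3$ on $[0,\sqrt\kappa]$.
On that interval, therefore,
\[
 1-p(s)=1-\cos(\psi(s)-\psi(1))\le\tfrac{\pi^2}6(1-s)^2\le2(1-s)^2 .
\]
Using this for $s\le2$, and $1-p\le2$ for $s\ge2$, we get $2s(1-p(s))\le8(1-s)^2$. Equivalently,
\begin{equation}\label{eq:scalar}
 s^2+1-2s\,p(s)\le9(1-s)^2\qquad(0\le s\le\sqrt\kappa).
\end{equation}
Write $Q=q(R)\otimes I$. Since $\T(\sigma)\ge Q\sigma Q$,
\[
 \F(\sigma,\T(\sigma))\ge\F(\sigma,Q\sigma Q)=\|\sigma^{1/2}Q\sigma^{1/2}\|_1\ge\Tr[Q\sigma]=\tau\bigl(\sqrt R\,p(\sqrt R)\bigr).
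\]
Together with $\Tr\sigma=\tau(R)$ and~\eqref{eq:scalar}, this gives
\[
 \db(\sigma,\T(\sigma))^2\le9\,\tau\bigl((I-\sqrt R)^2\bigr)=9\,\db(\sigma_\A,I/d)^2\le9\,\db(\sigma,\rho)^2 .
\]
The claim follows from the triangle inequality.

(3) Let $\chi=\sr_S(\sigma)$, so that $\sr_S(R)\le\chi$.
Factoring $q$ into linear factors gives $\sr_S(q(R))\le(\chi+1)^{(k-1)/2}$.
The rank of~\eqref{eq:T} is then at most $2\chi(\chi+1)^{k-1}+1\le2(\chi+1)^k$.
\end{proof}

Formula~\eqref{eq:T} uses only a partial trace, sums and products of MPOs.
For constant $\kappa$ it can be evaluated in time polynomial in the size of the MPO.
Unlike the projection of~\cite{AST}, it needs a bound on the gain as input, and it may raise the Choi rank.

\subsection{Optimality}\label{sec:opt}

The next theorem shows that the exponent $\sqrt\kappa$ cannot be improved.
For pure estimates on two sites it also settles, up to a logarithm in the exponent, what happens when the gain is unrestricted.

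\begin{tbox}
\begin{theorem}[Worst-case cost of regularization]\label{thm:opt}
Let $\eps\in(0,1/4]$, and let $D\ge2$ be an integer.
\begin{enumerate}
\item \emph{Bounded gain.} Let $\kappa\ge2$ and $D\ge16\kappa^2/\eps$.
On some chain of qubits there are a unitary $V$ and a pure state $\sigma$, with MPS bond dimension at most $D$, gain at most $\kappa$ and $\F(\rho_V,\sigma)\ge1-\eps$, such that every $\rho'\in\Ch$ with $\F(\rho_V,\rho')\ge1-\sqrt\eps/8$ has operator Schmidt rank at least $D^{\sqrt\kappa/11}$ across the middle cut.
\item \emph{Unrestricted gain.} Without the conditions involving $\kappa$, the same holds with the lower bound $\exp\bigl(\frac\pi4\eps^{1/4}\sqrt{D-1}\bigr)$.
\item \emph{Upper bound on two sites.} Let $n=2$ and $\dim\A_a=\dim\B_a$ for $a=1,2$.
From $\eps$ and a pure state $\sigma$ of MPS bond dimension at most $D$, one can construct $\rho'\in\Ch$ with $\ln\bd(\rho')=O(\sqrt D\ln D/\eps)$, such that $\F(\rho,\rho')\ge1-144\eps$ for every $\rho\in\Ch$ with $\F(\rho,\sigma)\ge1-\eps$.
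\end{enumerate}
\end{theorem}
\end{tbox}

The proof is in Appendix~\ref{app:opt}.
Suppose that a regularization multiplies the infidelity by at most a constant $C\ge1$.
At $\eps=(8C)^{-2}$ its output has infidelity at most $\sqrt\eps/8$, so parts~(1) and~(2) apply to it.
The estimates in those parts have invertible marginals, so this includes the fidelity projection.
Merging each half of the chain into one site makes part~(2) a lower bound in the setting of part~(3).

\section{Conclusion}

The lift of~\cite{AST} preserves accuracy and Choi rank at the same time.
We have shown that accuracy and bond dimension cannot be preserved together, even with polynomial overhead, and we have found the size of the loss for an explicit spin chain.
The gain of the estimate controls this loss, and a polynomial of degree $O(\sqrt\kappa)$ attains the optimal order of the exponent.
Two questions remain open.
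Our separation reaches $\exp(n^{1/2-\delta})$ for every $\delta>0$, and we do not know whether $2^{\Omega(n)}$ can occur.
We also do not know whether a compact channel can be found efficiently when one is promised to exist.

\section*{Statement on AI usage}
This article, including its proofs, was produced by a language model. No claim in it rests on numerical computation.

\appendix

\section{The fidelity ceiling and the Ising chain}\label{app:main}

The argument has four steps.
\begin{enumerate}
\item A function of low rank across $m$ cuts has limited overlap with a product of contractions placed on those cuts (Appendix~\ref{app:contract}).
\item For a bounded function, interpolation improves this to a bound with $h$ in the exponent (Appendix~\ref{app:interp}).
\item The matrix entries of a state of small gain form such a function (Appendix~\ref{app:ceiling}).
\item We apply the resulting ceiling at one length scale of the chain, and give the constructions for the upper bounds (Appendix~\ref{app:proof}).
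\end{enumerate}

\subsection{Contracting along the chain}\label{app:contract}

Let $\Omega$ be a finite set. Call a function $f(x_1,y_1,\dots,x_m,y_m)$ on $\Omega^{2m}$ \emph{$\chi$-admissible} if $|f|\le1$ and, for every $j$, it has rank at most $\chi$ as a matrix with row index $(x_1,y_1,\dots,x_j)$ and column index $(y_j,\dots,x_m,y_m)$.

\begin{tbox}
\begin{lemma}[Contraction]\label{lem:contract}
Let $f$ be $\chi$-admissible, and let $W\in\mathbb C^{\Omega\times\Omega}$ satisfy $\|W\|_\infty\le|\Omega|$. Then
$\bigl|\E\bigl[f\prod_jW(x_j,y_j)\bigr]\bigr|\le\chi^{m/2}$.
\end{lemma}
\end{tbox}

\begin{proof}
Put $M=W/|\Omega|$, $f_0=f$ and $f_j=\sum_{x_j,y_j}M(x_j,y_j)f_{j-1}$.
The expectation equals the scalar $|\Omega|^{-m}f_m$.
In the unnormalized Euclidean norm $\|f_0\|\le|\Omega|^m$, so it suffices to show $\|f_j\|\le\sqrt\chi\,\|f_{j-1}\|$.

Regard $f_{j-1}$ as a matrix with row index $x_j$.
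Its rows are linear combinations of the rows of the $j$-th matrix of $f$, so its rank is at most $\chi$.
Take a singular value decomposition $f_{j-1}=\sum_{e\le\chi}s_e\,a_e(x_j)\,b_e(y_j,\cdot)$ with unit vectors $a_e,b_e$. Then
\[
 f_j=\sum_{e\le\chi}s_e\sum_y(M^{\mathsf T}a_e)(y)\,b_e(y,\cdot).
\]
By Cauchy--Schwarz, each inner sum has norm at most $\|M^{\mathsf T}a_e\|\,\|b_e\|\le1$.
Hence $\|f_j\|\le\sum_es_e\le\sqrt\chi\,\|f_{j-1}\|$.
\end{proof}

\subsection{Interpolating to an imaginary bias}\label{app:interp}

\begin{tbox}
\begin{lemma}[Correlation with weak phases]\label{lem:interp}
Let $g$ be a coupling of width $w$, let $g_1,\dots,g_N\in\{g,-g\}$, and let $\Omega=\Omega_0^N$.
If $f$ is $\chi$-admissible and $0\le h\le\pi/4$, then
\begin{equation}\label{eq:interp}
 \Bigl|\E\Bigl[f\,\exp\Bigl(ih\sum_{j\le m}\sum_{e\le N}g_e(x_{j,e},y_{j,e})\Bigr)\Bigr]\Bigr|\le\Bigl((\cos h)^N\chi^{2h/(\pi\Lambda)}\Bigr)^m .
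\end{equation}
\end{lemma}
\end{tbox}

\begin{proof}
Consider the polynomial
\[
 G(t):=\E\Bigl[f\prod_{j,e}\bigl(1+t\,g_e(x_{j,e},y_{j,e})\bigr)\Bigr].
\]
Since $g_e=\pm1$, the left side of~\eqref{eq:interp} equals $(\cos h)^{Nm}|G(i\tan h)|$.

For $t\in[-1,1]$ the factors in the product are nonnegative and independent, and each has mean one.
Since $|f|\le1$,
\begin{equation}\label{eq:real}
 |G(t)|\le1\qquad(-1\le t\le1).
\end{equation}
Next let $t$ be complex.
Because $g$ has zero row and column sums, the matrix with entries $(1\pm tg(x,y))/|\Omega_0|$ is a direct sum of the identity on constant vectors and $\pm tg/|\Omega_0|$ on their orthogonal complement.
It is therefore a contraction when $|t|\le\sqrt w$, and so is a tensor product of $N$ such matrices.
Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:disc}
 |G(t)|\le\chi^{m/2}\qquad(|t|\le\sqrt w).
\end{equation}

On the strip $0\le\operatorname{Im}z\le\pi/4$, the function $\tanh z$ is analytic and has modulus at most $1$. It is real on the real axis.
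Hadamard's three-lines theorem, applied to $G(\tanh z)$ with~\eqref{eq:real} and~\eqref{eq:disc}, gives at $z=ih$
\[
 |G(i\tan h)|\le(\chi^{m/2})^{4h/\pi}.
\]
This proves the lemma if $\Lambda=1$.

If $\Lambda>1$, use $G(\sin z)$ on the strip $0\le\operatorname{Im}z\le\Lambda$, where $|\sin z|\le e^\Lambda=\sqrt w$.
Evaluate at $z=iy$ with $\sinh y=\tan h$.
Then $y\le\tan h\le4h/\pi\le\Lambda$, and so $|G(i\tan h)|\le(\chi^{m/2})^{y/\Lambda}\le\chi^{2mh/(\pi\Lambda)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ceiling}}\label{app:ceiling}

\begin{proof}
Write $\kappa=\kappa(\sigma)$, and for $u,v\in\Omega_0^n$ define
\[
 f(u,v):=\frac d\kappa\,\langle u,u|\sigma|v,v\rangle .
\]
Positivity gives $\langle u,u|\sigma|u,u\rangle\le\langle u|\sigma_\A|u\rangle\le\kappa/d$, and then $|f(u,v)|^2\le f(u,u)f(v,v)\le1$.
Assign the pair $(u_a,v_a)$ to site $a$.
An operator Schmidt decomposition of $\sigma$ shows that $f$ has rank at most $\chi$ across each $S_j$. Moreover,
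\[
 \F(\rho_V,\sigma)^2=\langle\!\langle V|\sigma|V\rangle\!\rangle=\kappa\,\E\bigl[f(u,v)\,e^{-i\phi(u)+i\phi(v)}\bigr].
\]
By averaging, we can fix $(u_a,v_a)$ at all sites outside the $2m$ sets so that the conditional expectation has modulus at least $\F(\rho_V,\sigma)^2/\kappa$.
Let $x_j,y_j\in\Omega_0^{2\ell}$ collect the variables of $X_j$ and $Y_j$, ordered along the matching.

By the assumption on the graph, an edge outside the matchings now contributes a phase that depends on at most one of $x_1,y_1,\dots,x_m,y_m$.
Absorb these phases into $f$.
This only rescales rows and columns by numbers of modulus one, so the resulting function is $\chi$-admissible.
The phase that remains has the form in Lemma~\ref{lem:interp} with $N=2\ell$, the coupling being $-g$ on the coordinates from $u$ and $g$ on those from $v$. Hence
\[
 \F(\rho_V,\sigma)^2\le\kappa\Bigl((\cos h)^{2\ell}\chi^{2h/(\pi\Lambda)}\Bigr)^m ,
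\]
which is~\eqref{eq:ceiling}. The implication~\eqref{eq:usable} follows from $\cos h\le e^{-h^2/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Constants in this subsection, including implicit ones, depend only on $\alpha$ and $\theta$, and $n$ is sufficiently large.

\begin{proof}[Proof of the lower bounds]
Let $r$ be a power of two with $2\le r\le n/6$.
Put $m=\lfloor n/6r\rfloor$, $\ell=r/2$ and $h=\theta r^{-\alpha}$. For $j\le m$ let
\[
 X_j=6r(j-1)+[\ell],\qquad Y_j=X_j+r,\qquad S_j=[\,6r(j-1)+\ell\,].
\]
Distances between $X_j$ and $Y_j$ lie strictly between $r/2$ and $3r/2$.
The only edges between these sets are therefore those of length $r$, which form a perfect matching.
For $j\ne j'$, a distance between $X_j\cup Y_j$ and $X_{j'}\cup Y_{j'}$ exceeds $4r$ and is within $3r/2$ of a multiple of $6r$.
Every power of two above $4r$ is congruent to $\pm2r$ modulo $6r$, so no edge has such a length.

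Proposition~\ref{prop:ceiling} thus applies with $\Lambda=1$. Since $m\ell\ge n/24$, it gives for every state $\sigma$
\begin{equation}\label{eq:scale}
 \ln\bd(\sigma)\le\tfrac{\pi\theta}8\,r^{1-\alpha}\quad\Longrightarrow\quad
 \F(\rho_U,\sigma)\le\sqrt{\kappa(\sigma)}\,\exp\bigl(-\theta^2n\,r^{-2\alpha}/96\bigr).
\end{equation}

For part~(3), take the least power of two $r\ge2$ with $\frac{\pi\theta}8r^{1-\alpha}\ge n^\beta$.
Then $r=O(n^{\beta/(1-\alpha)})=O(n^{1/2\alpha})$, so $r\le n/6$, and~\eqref{eq:scale} gives the claim.

For part~(2), take the largest power of two $r$ not exceeding $\min\{n/6,(\theta^2n/192\eps)^{1/2\alpha}\}$.
Then $r=\Omega(L)$, and in particular $r\ge2$.
For a channel, the conclusion of~\eqref{eq:scale} would give $\F\le e^{-2\eps}<1-\eps$.
Hence $\ln\chi(\eps)>\frac{\pi\theta}8r^{1-\alpha}$.
\end{proof}

\begin{proof}[Proof of part (1)]
Fix a cut of the chain.
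Gates that do not cross it leave the Schmidt coefficients of $|U\rangle\!\rangle$ unchanged, so we omit them.
Let $\phi_\nu$ be the sum of the terms of $\theta H$ that have length $2^\nu$ and cross the cut.
There are at most $2^\nu$ such terms, and they act on disjoint pairs of qubits, so under $\tau$ they are independent random signs times $\theta2^{-\alpha\nu}$.
With $\gamma:=2^{(\alpha-1/2)/2}>1$ and $v_\nu:=\gamma^{-2\nu}$, it follows that $\tau(e^{s\phi_\nu})\le e^{s^2v_\nu^2/2}$ for real $s$.
H\"older's inequality, with weights proportional to $|s_\nu|v_\nu$, then gives for real $s_\nu$
\begin{equation}\label{eq:holder}
 \tau\bigl(e^{\sum_\nu s_\nu\phi_\nu}\bigr)\le\exp\Bigl(\tfrac12\bigl(\textstyle\sum_\nu|s_\nu|v_\nu\bigr)^2\Bigr).
\end{equation}

Consider the entire function
\[
 \Psi(z):=\exp\Bigl(i\sum_\nu z^{\nu+1}\phi_\nu\Bigr)=\sum_{\mu\ge0}z^\mu\,\Psi_\mu ,
\]
whose value at $z=1$ is the product of the crossing gates.
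For $|z|=\gamma$, apply~\eqref{eq:holder} with $s_\nu=-2\operatorname{Im}z^{\nu+1}$.
Since $\sum_\nu|s_\nu|v_\nu\le2\gamma\sum_\nu\gamma^{-\nu}=O(1)$, we get $\|\Psi(z)\|_\tau=O(1)$.
Cauchy's estimate yields $\|\Psi_\mu\|_\tau=O(\gamma^{-\mu})$.
Truncating the series for $\Psi(1)$ after order $M$ therefore causes an error $O(\gamma^{-M})$.

Give a crossing edge of length $2^\nu$ the weight $\nu+1$.
Then $\Psi_\mu$ is a linear combination of Pauli strings, one for each sequence of crossing edges of total weight $\mu$.
An integer $\mu\ge1$ has $2^{\mu-1}$ compositions, and each is the weight pattern of at most $2^\mu$ sequences.
The truncation thus has at most $1+\sum_{\mu=1}^M4^\mu/2\le4^M$ Pauli strings, and so Schmidt rank at most $4^M$.
Consequently, at every cut, the squared Schmidt coefficients of $|U\rangle\!\rangle$ beyond the first $D=4^M$ sum to $O(\gamma^{-2M})$.

By~\cite[Lemma~1]{VC}, any unit vector is within squared distance $2\sum_a\delta_a$ of an MPS of bond dimension $D$, where $\delta_a$ is this tail sum at cut $a$.
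Choosing $M=O(\log(n/\eps))$ makes the squared distance at most $\eps$, with $D\le(n/\eps)^C$.
The normalized MPS has $1-\F\le1-\F^2\le\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in part (2)]
Let $r_*=(128n/\eps)^{1/2\alpha}$, and obtain $U'$ from $U$ by deleting the gates of length greater than $r_*$.
The gates commute and distinct Pauli strings are orthonormal, so
\[
 \|U-U'\|_\tau^2\le n\sum_{r=2^\nu>r_*}r^{-2\alpha}\le2n\,r_*^{-2\alpha}=\eps/64 .
\]
For each remaining length $r$ and each integer $b\ge0$, let $V_{r,b}$ be the product of the gates of length $r$ with left endpoint in $(br,(b+1)r]$.
At most $2n$ of these factors are nontrivial.
Since $V_{r,b}$ is supported in $(br,(b+2)r]$, any cut meets at most two factors of each length.

The Pauli coefficients of $V_{r,b}$ have $\ell_1$ norm at most $\lambda_r:=\exp(\theta r^{1-\alpha})$, because $\cos h+\sin h\le e^h$.
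We sparsify as in~\cite{BS}.
Draw $N$ strings independently, with probabilities proportional to the moduli of their coefficients, and let $\widetilde V_{r,b}$ be the resulting unbiased empirical average.
It is diagonal, and each sample contributes entries of modulus at most $\lambda_r$.
By Hoeffding's inequality for real and imaginary parts, and a union bound over the $2^n$ diagonal entries,
\[
 \Pr\bigl[\|\widetilde V_{r,b}-V_{r,b}\|_\infty>\eta\bigr]\le2^{n+2}\exp\bigl(-N\eta^2/4\lambda_r^2\bigr).
\]
With $\eta=\sqrt\eps/32n$ and $N=\lceil4(n+2)\lambda_r^2/\eta^2\rceil$, this is less than one.
Fix a successful sample for each nontrivial factor, and let $K$ be the product of the $\widetilde V_{r,b}$.

Then $\|K-U'\|_\infty\le(1+\eta)^{2n}-1\le\sqrt\eps/8$.
Hence $\kappa(\rho_K)\le4$ and $\db(\rho_U,\rho_K)\le\sqrt\eps/4$.
Since $\eps\ge1/n$ and $L\ge\sqrt n$,
\[
 \ln\bd(K)\le\sum_{r=2^\nu\le\min\{r_*,n\}}\bigl(4\theta r^{1-\alpha}+O(\log n)\bigr)=O(L^{1-\alpha}+\log^2n)=O(L^{1-\alpha}).
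\]
Finally apply Theorem~\ref{thm:reg} to $\rho_K$ with $\kappa=4$, so that $k=7$.
The result is a channel within Bures distance $\sqrt\eps$ of $\rho_U$, hence of infidelity at most $\eps/2$.
Its bond dimension is at most $2(\bd(K)^2+1)^7$.
\end{proof}

\section{Additional proofs}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:tree}}\label{app:tree}

\begin{proof}
Label the sites by the binary expansions of $0,\dots,n-1$.
The interaction graph of~\eqref{eq:H} then contains the hypercube.
The hypercube has edge expansion one, so at least $n/3$ of its edges leave $S$.
At least $n/(3\log n)$ of them have the same direction.
These edges are disjoint and have a common angle $h\in[\theta n^{-\alpha},\pi/4]$.

Each site has at most $2\log n$ neighbours, so the interaction graph joins each of these edges to at most $4\log n$ others.
A greedy choice gives an induced matching of $\ell\ge n/(15\log^2n)$ edges leaving $S$.
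Apply Proposition~\ref{prop:ceiling} to it, with $m=1$ and $S_1=S$.
Since $\alpha<1$, we have $\ell h^2/4\ge2/n$ for large $n$, and so $e^{-\ell h^2/4}<1-1/n$.
By~\eqref{eq:usable}, $\ln\sr_S(\rho)>\pi\ell h/4$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

\begin{proof}[Proof of parts (1) and (2)]
Let $w=2^b$ and $\Omega_0=\{\pm1\}\times\{0,1\}^b$, and set
\[
 g\bigl((x_0,x),(y_0,y)\bigr):=x_0y_0(-1)^{x\cdot y}.
\]
This matrix is symmetric, has zero row sums, and has norm $2\sqrt w$. It is thus a coupling of width $w$.
Splitting according to the value of $x$ writes the corresponding diagonal operator as a sum of $w$ operators, each a product over the individual qubits.

Take $2\ell$ sites of $b+1$ qubits each, and let $J$ be the diagonal operator with entries $\ell^{-1/2}\sum_{a\le\ell}g(u_a,u_{\ell+a})$.
With $t:=\eps^{1/4}\le\pi/4$, put
\[
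 V:=e^{itJ},\qquad K:=\frac{I+itJ}{\sqrt{1+t^2}},\qquad\sigma:=\rho_K .
\]
Under $\tau$, the operator $J$ is a normalized sum of independent uniform signs, so $\tau(J^2)=1$ and $\tau(J^4)\le3$.
Hence $\sigma$ is a state, and
\[
 1-\F(\rho_V,\sigma)\le1-\F(\rho_V,\sigma)^2\le\|V-I-itJ\|_\tau^2\le\tfrac34t^4\le\eps .
\]
Also $\kappa(\sigma)\le1+t^2\ell$, and $\bd(K)\le\ell w+1$ on the chain of qubits.

Let $\rho'\in\Ch$ have operator Schmidt rank $\chi$ across the middle cut, and suppose $\F(\rho_V,\rho')\ge1-t^2/8$.
This exceeds $e^{-t^2/4}$. By~\eqref{eq:usable} with $m=1$ and $h=t/\sqrt\ell$,
\begin{equation}\label{eq:single}
 \ln\chi\ge\tfrac\pi4\,\Lambda\,t\sqrt\ell .
\end{equation}
Part~(2) is the case $w=1$, $\ell=D-1$.

For part~(1), take $\ell=\lfloor(\kappa-1)/t^2\rfloor$.
Then $\kappa(\sigma)\le\kappa$, $t\sqrt\ell\ge\sqrt\kappa/2$ and $D\ge16\ell^2$.
Let $w$ be the largest power of two with $\ell w+1\le D$.
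It satisfies $w\ge D/4\ell\ge\sqrt D$, so $\Lambda\ge\frac14\ln D$.
Now~\eqref{eq:single} gives $\ln\chi\ge\frac\pi{32}\sqrt\kappa\ln D\ge\frac1{11}\sqrt\kappa\ln D$.
\end{proof}

\begin{proof}[Proof of part (3)]
We first reduce the gain by local projections.
Write $\sigma=\rho_K$ with a Schmidt decomposition $K=\sum_{j\le D}s_jX_j\otimes Y_j$.
Here $\sum_js_j^2=1$, and each $X_j^\dagger X_j$ and $Y_jY_j^\dagger$ has normalized trace one.
The positive operators $\sum_js_jX_j^\dagger X_j$ and $\sum_js_jY_jY_j^\dagger$ thus have normalized trace at most $\sqrt D$.
Let $P$ and $Q$ be their respective spectral projectors for $[0,\sqrt D/\eps]$.
By Markov's inequality, $I-P$ and $I-Q$ have normalized trace at most $\eps$.

The map $\Pi(X):=(I\otimes Q)X(P\otimes I)$ is an orthogonal projection for $\|\cdot\|_\tau$. The operator
\[
 K':=\Pi(K)=\sum_j\bigl(I\otimes\sqrt{s_j}\,QY_j\bigr)\bigl(\sqrt{s_j}\,X_jP\otimes I\bigr)
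\]
is the product of a block row and a block column, each of squared norm at most $\sqrt D/\eps$.
So $\kappa(\rho_{K'})\le\kappa:=D/\eps^2$, while $\bd(K')\le D$.
Define $\rho':=\T(\rho_{K'})$.
By Theorem~\ref{thm:reg}, it lies in $\Ch$ and has $\bd(\rho')\le2(D^2+1)^{\pi\sqrt D/\eps+2}$.

Now let $\rho\in\Ch$ satisfy $\F(\rho,\sigma)\ge1-\eps$, and write $K=W|K|$ with $W$ unitary. Then
\[
 \|K-W\|_\tau=\db(\sigma_\A,I/d)\le\db(\sigma,\rho)\le\sqrt{2\eps}.
\]
Since $W$ is unitary,
\[
 \|W-\Pi(W)\|_\tau^2\le\|(I\otimes(I-Q))W\|_\tau^2+\|W((I-P)\otimes I)\|_\tau^2\le2\eps .
\]
As $\mathrm{id}-\Pi$ is a contraction, $\|K-K'\|_\tau\le2\sqrt{2\eps}$, and so $\db(\rho,\rho_{K'})\le3\sqrt{2\eps}$.
Theorem~\ref{thm:reg} gives $\db(\rho,\rho')\le12\sqrt{2\eps}$, that is, $1-\F(\rho,\rho')\le144\eps$.
\end{proof}

\end{document}
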